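# On the signal strength needed for rank reduction in sparse multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with a sparse singular value decomposition (SVD), the coefficient matrix is a sum of $r$ orthogonal layers, each linking at most $k$ of $p$ predictors to at most $\ell$ of $q$ responses. Chen and Chan studied consistent determination of $r$ in fixed dimensions. We find how large the smallest singular value $d$ must be when all dimensions grow. One layer can be detected once $nd^2/\sigma^2$ is of order $(k+\ell)\log(pq)$, whereas Frobenius error bounds and joint sparsity require $r$ times as much to determine the rank. The true threshold is neither of these. Over a wide range of dimensions it is of exact order $(k+\ell)\sqrt{r\log(pq)}$. Thus the coefficient matrix can be estimable with vanishing relative error while no procedure can count its layers. The same expression gives the minimax rate in operator norm, and the rates in Schatten norms change form at index four. We also construct a rank estimator that is within a factor $\sqrt{\log(pq)}$ of the threshold and needs no rank bound, sparsity level or separation of singular values.

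**Keywords:** Minimax rate; operator norm; rank selection; reduced-rank; singular value decomposition; sparsity

## 1. Introduction

A reduced-rank regression explains many responses through a few latent pathways, and the number of pathways is often the first quantity of interest (Reinsel and Velu 1998). Chen et al. (2012) proposed to let each pathway select its own predictors and responses, by making the singular vectors of the coefficient matrix sparse. Chen and Chan (2016) added rank determination to this approach. They argued that rank reduction and variable selection should assist each other, and gave an asymptotic analysis in fixed dimensions. The size of the benefit cannot be seen in that setting, where the rank can be found without sparsity. They named the high-dimensional theory as an open problem.

Let $d$ be the smallest nonzero singular value, $\sigma^2$ the error variance and $n$ the sample size. Without sparsity, the rank can be determined when $nd^2/\sigma^2$ exceeds a multiple of $q$ plus the rank of the design (Bunea et al. 2011; see also Bing and Wegkamp 2019). When all layers share a small set of variables, optimal estimation is well understood (Bunea et al. 2012; Ma and Wu 2015; Ma et al. 2020). Closest to our question is Cai et al. (2015), who found the rank detection boundary and the operator norm rate for spiked covariance matrices under such joint sparsity. Both are governed by the size of the joint support.

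In a sparse SVD the joint supports can have sizes $rk$ and $r\ell$, so that approach asks for $nd^2/\sigma^2\gtrsim r(k+\ell)\log(pq)$. Results for layer-specific supports mainly concern Frobenius loss (Vu and Lei 2013; Uematsu et al. 2019; Cai et al. 2021), and deducing the rank from an optimal Frobenius bound leads to the same requirement. The bounds of Uematsu et al. (2019) also assume a fixed relative gap between consecutive singular values. Zheng et al. (2020) give sufficient conditions for rank consistency of a sequential method. In the other direction, the available lower bound is the cost $(k+\ell)\log(pq)$ of detecting one layer (cf. Butucea and Ingster 2013). To our knowledge, the factor $r$ between these levels has remained open.

Here we close this gap. The threshold for rank determination is

$$
\frac{nd^2}{\sigma^2}\asymp (k+\ell)\sqrt{r\log(pq)}, \tag{1}
$$

under the conditions of Corollary 3.2.1. The lower bound exhibits $r$ sparse, exactly orthogonal layers, each far above its own detection limit, whose sum cannot be distinguished from a matrix of rank $r-1$. For the upper bound we construct an estimator whose error has $g$th squared singular value of order at most $\sqrt{r/g}$ times the cost of one layer. A further screening step gives the exact logarithmic factor.

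## 2. Rank determination in the sparse SVD model

We observe

$$
\mathbf Y=\mathbf X\mathbf C+\mathbf E, \tag{2}
$$

where $\mathbf X$ is a fixed $n\times p$ matrix, $\mathbf C$ is $p\times q$ with $p,q\ge2$, and $\mathbf E$ has independent $N(0,\sigma^2)$ entries with $\sigma$ known. Let $\mathcal C(r,k,\ell)$ consist of the matrices that have an SVD

$$
\mathbf C=\sum_{j=1}^{r^*}d_j\mathbf u_j\mathbf v_j^\top,\qquad r^*\le r,\quad \|\mathbf u_j\|_0\le k,\quad \|\mathbf v_j\|_0\le \ell . \tag{3}
$$

Here $k\le p$, $\ell\le q$, each family of singular vectors is orthonormal, and $d_1\ge\dots\ge d_{r^*}>0$. Supports may overlap arbitrarily. Write $d_{\min}(\mathbf C)=d_{r^*}$, with $d_{\min}(\mathbf 0)=\infty$.

The *rank threshold* $\delta_*=\delta_*(r,k,\ell)$ is the infimum of all $\delta$ for which some estimator equals $\operatorname{rank}(\mathbf C)$ with probability at least $3/4$, for every $\mathbf C\in\mathcal C(r,k,\ell)$ with $d_{\min}(\mathbf C)\ge\delta$. The *minimax rate* for a loss is the smallest bound that some estimator meets with probability at least $3/4$ throughout $\mathcal C(r,k,\ell)$.

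We write $s_g(\cdot)$ for the $g$th largest singular value, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_t}=(\sum_g s_g^t)^{1/t}$. Put

$$
\bar{\mathbf X}=\mathbf X/\sqrt n,\qquad L=\log(pq),\qquad H=H(r,k,\ell)=r+k\log\frac{ep}{k}+\ell\log\frac{eq}{\ell}.
$$

Note that $H\ge L$. Unless stated otherwise, the letter $c$ and the symbols $\lesssim$ and $\asymp$ involve positive constants that depend only on the design constant $\kappa$ of section 3.2.

## 3. Rank reduction by comparison of candidates

### 3.1. The criterion

We first create independent copies of the data. Draw independent standard Gaussian $n\times q$ matrices $\mathbf N_1,\dots,\mathbf N_4$ with average $\bar{\mathbf N}$, and let $\epsilon=2\sigma/\sqrt n$. Then

$$
\mathbf Y_i=\mathbf Y/\sqrt n+\epsilon(\mathbf N_i-\bar{\mathbf N})=\bar{\mathbf X}\mathbf C+\epsilon\mathbf Z_i,\qquad i=1,\dots,4, \tag{4}
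$$

where the $\mathbf Z_i$ are independent standard Gaussian matrices. For a given triple $(r,k,\ell)$ we proceed as follows. The constants $c_1,c_2,c_3$ are chosen sufficiently large, in this order.

1. **Initial step.** Let $\tilde{\mathbf C}$ minimize $\|\mathbf Y_1-\bar{\mathbf X}\mathbf C'\|_F^2$ over $\mathcal C(r,k,\ell)$, to within $\epsilon^2$. Let $\mathcal K$ consist of those $\mathbf C'\in\mathcal C(r,k,\ell)$ for which
$$
\|\mathbf C'-\tilde{\mathbf C}\|_F+\|\bar{\mathbf X}(\mathbf C'-\tilde{\mathbf C})\|_F\le c_1\epsilon\sqrt{rH}
$$
and $\|\bar{\mathbf X}\mathbf z\|^2\le\kappa\|\mathbf z\|^2$ on the column space of $\mathbf C'$.

2. **Comparison step.** For $1\le g\le2r$, put $\eta_g=c_2\epsilon H^{1/2}(r/g)^{1/4}$. Consider all differences $\boldsymbol\Delta=\bar{\mathbf X}(\mathbf C'-\mathbf C'')$ with $\mathbf C',\mathbf C''\in\mathcal K$ and $s_g(\boldsymbol\Delta)\ge\eta_g$. Let $\mathcal T_g$ collect the matrices $\mathbf A\mathbf B^\top$, where $\mathbf A$ and $\mathbf B$ hold the first $g$ left and right singular vectors in an SVD of such a difference. Choose any $\hat{\mathbf C}\in\mathcal K$ with
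$$
|\langle\mathbf Y_2-\bar{\mathbf X}\hat{\mathbf C},\mathbf T\rangle|\le g\eta_g/3\quad\text{for all }g\le2r,\ \mathbf T\in\mathcal T_g. \tag{5}
$$
If there is none, take $\hat{\mathbf C}=\tilde{\mathbf C}$.

3. **Counting step.** Let $\hat{\mathbf P}$ and $\hat{\mathbf Q}$ project onto the column and row spaces of $\bar{\mathbf X}\hat{\mathbf C}$. Count the singular values of $\hat{\mathbf P}\mathbf Y_3\hat{\mathbf Q}$ that exceed $c_3\epsilon\sqrt{r+L}$.

The rank estimator $\hat r$ is the largest count over all triples with $r\le\min(p,q)$, $k\le p$ and $\ell\le q$. It uses only $\sigma$ and $\kappa$.

Selecting an estimator by pairwise comparisons is a classical idea (Yatracos 1985; Birgé 2006). It is effective here because the leading singular vectors of differences between candidates form a much smaller set than the candidates themselves.

### 3.2. Theoretical properties

We use the following conditions, in which $\kappa\ge1$. Proofs are deferred to the appendix.

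**C1.** $\kappa^{-1}\|\mathbf z\|^2\le\|\bar{\mathbf X}\mathbf z\|^2\le\kappa\|\mathbf z\|^2$ whenever $\mathbf z$ is the sum of a vector in the column space of $\mathbf C$ and a $k$-sparse vector.

**C2.** All eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in $[\kappa^{-1},\kappa]$.

**C3.** $r\le\ell$, $\ r\log^2(8k)\le k$ and $p\ge(rk)^3$.

**C4.** $r\le k$, $\ r\log^2(8\ell)\le \ell$ and $q\ge(r\ell)^3$.

For a given $\mathbf C$, a Gaussian design with well-conditioned covariance satisfies C1 with high probability once $n\gtrsim r^*+k\log(ep/k)$. This allows $n$ to be smaller than the number of active predictors. Condition C2 implies C1 and includes the sparse SVD of a noisy matrix. Conditions C3 and C4 are used for the lower bounds.

We begin with the initial estimator.

**Lemma 3.2.1.** *Let $\mathbf C\in\mathcal C(r,k,\ell)$ and assume C1. With probability at least $1-(pq)^{-1}$,*

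$$
\|\tilde{\mathbf C}-\mathbf C\|_F^2+\|\bar{\mathbf X}(\tilde{\mathbf C}-\mathbf C)\|_F^2\lesssim\sigma^2rH/n .
$$

This bound allows the whole error to fall in one direction, where it could create or remove a layer. The comparison step limits such concentration.

**Theorem 3.2.1.** *Let $\mathbf C\in\mathcal C(r,k,\ell)$ and assume C1. With probability at least $1-(pq)^{-1}$, we have $\|\hat{\mathbf C}-\mathbf C\|_F^2\lesssim\sigma^2rH/n$ and*

$$
s_g^2\{\bar{\mathbf X}(\hat{\mathbf C}-\mathbf C)\}\lesssim\frac{\sigma^2H}{n}\sqrt{\frac rg}\qquad\text{for all }g\ge1. \tag{6}
$$

**Theorem 3.2.2.** *Let $\mathbf C$ have rank $r^*$. With probability at least $1-(pq)^{-1}$, the following hold.*

a. *$\hat r\le r^*$, with no condition on $\mathbf C$ or $\mathbf X$.*

b. *If $\mathbf C\in\mathcal C(r^*,k,\ell)$ and C1 holds, then*
$$
r^*-\hat r\le c\,r^*\left\{\frac{\sigma^2H(r^*,k,\ell)}{n\,d_{\min}^2(\mathbf C)}\right\}^2 .
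$$

*In particular, $\hat r=r^*$ in (b) once $nd_{\min}^2/\sigma^2$ exceeds a constant multiple of $\sqrt{r^*}\,H(r^*,k,\ell)$.*

Only the true rank enters this bound, so overspecifying the rank has no cost. The next result shows that the factor $\sqrt{r^*}$ cannot be avoided.

**Theorem 3.2.3.**

a. *Assume C3. Suppose that either $\|\bar{\mathbf X}\|^2\le\kappa$, or every entry of $\bar{\mathbf X}^\top\bar{\mathbf X}-\mathbf I$ is at most $(rk^2\log p)^{-1}$ in absolute value. Then $\delta_*^2$ and the minimax rate in squared operator norm are both at least*
$$
c\,\frac{\sigma^2}{n}\,k\left(\sqrt{r\log p}+\log p\right).
$$

b. *Assume C4, and suppose that some $r$ columns of $\bar{\mathbf X}$ form a matrix of squared norm at most $\kappa$. Then the same bounds hold with $(\ell,q)$ in place of $(k,p)$.*

The second design condition in (a) permits $p$ to be far larger than $n$. When both parts apply, Theorems 3.2.2 and 3.2.3 differ by a factor of at most order $\min(\sqrt r,\sqrt L)$. The lower bound has the correct logarithm.

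**Theorem 3.2.4.** *Assume C2 and $L^4\le r\le\max(k,\ell)/L$. There is an estimator $\check{\mathbf C}$, depending on $(r,k,\ell)$, such that for every $\mathbf C\in\mathcal C(r,k,\ell)$, with probability at least $1-(pq)^{-1}$,*

$$
\|\check{\mathbf C}-\mathbf C\|^2\lesssim\frac{\sigma^2}{n}(k+\ell)\sqrt{rL}.
$$

Combining these theorems gives our main conclusion.

**Corollary 3.2.1.** *Assume C2, $p\ge(rk)^3$, $q\ge(r\ell)^3$, $\log p\asymp\log q$ and $L^4\le r\le\min(k,\ell)/L^2$.*

a. *The squared rank threshold $\delta_*^2$ and the minimax rate in squared operator norm are both of exact order*
$$
\frac{\sigma^2}{n}(k+\ell)\sqrt{rL}.
$$

b. *For fixed $2\le t<4$, the minimax rate for $\|\cdot\|_{S_t}^2$ is of exact order $(\sigma^2/n)\,r^{2/t}(k+\ell)L$. For fixed $t>4$, its order lies between the expression in (a) and $\sqrt L$ times that expression.*

*The constants may also depend on $t$ and on the bounds for $\log p/\log q$.*

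For example, the dimension conditions hold for large $p=q$ when $k=\ell\asymp p^a$ and $r\asymp p^b$, with $0<b<a$ and $a+b<1/3$. In the window

$$
(k+\ell)L\ll nd_{\min}^2/\sigma^2\ll(k+\ell)\sqrt{rL},
$$

we have $\|\hat{\mathbf C}-\mathbf C\|_F/\|\mathbf C\|_F\to0$ and $\hat r/r\to1$ for matrices of rank $r$. Nevertheless, no rank estimator is uniformly consistent over the class.

### 3.3. Computation

The preceding estimators search over supports, and we do not claim that they run in polynomial time. When there are few responses, a simple procedure attains the threshold. It screens predictors by their energy, in the spirit of Johnstone and Lu (2009).

Under C2, the columns of the least squares estimator have covariance at most $(\kappa\sigma^2/n)\mathbf I$. We add independent Gaussian noise to make the covariance equal to this bound, and then split as in Eq. (4). This gives independent $p\times q$ matrices

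$$
\mathbf Y_i=\mathbf C+\epsilon\mathbf Z_i,\qquad i=1,\dots,4,\qquad\text{now with }\epsilon^2=4\kappa\sigma^2/n. \tag{7}
$$

**Screening and counting algorithm** (with $c_4,c_5$ large constants)

1. Let $I$ contain the rows of $\mathbf Y_1/\epsilon$ with squared norm above $q+c_4(\sqrt{qL}+L)$.
2. Let $\mathbf R$ be the submatrix of $\mathbf Y_2/\epsilon$ with rows in $I$, and put $\tau=c_5\{\sqrt{|I|(q+L)}+q+L\}$.
3. Return the number of eigenvalues of $\mathbf R^\top\mathbf R$ above $|I|+\tau$.

**Proposition 3.3.1.** *Assume C2, $q\le k$ and $\mathbf C\in\mathcal C(q,k,q)$. If $nd_{\min}^2/\sigma^2\ge ck(\sqrt{qL}+L)$ for a large enough $c$, the algorithm returns $\operatorname{rank}(\mathbf C)$ with probability at least $1-(pq)^{-1}$.*

When $r\asymp q=\ell$ and C3 holds, this matches Theorem 3.2.3(a) up to a constant, with no lower limit on $r$.

## 4. A least favorable sparse SVD

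We now describe the matrices behind Theorem 3.2.3(a), in units where the noise level is one. Assume C3 and $r\ge16\log p$, and set

$$
m=\lfloor\tfrac12\sqrt{r\log p}\rfloor,\quad b=\lfloor r/m\rfloor,\quad\rho=mb,\quad h=\lfloor k/2\rfloor,\quad\delta=\mu\sqrt{mh},
$$

where $\mu$ is a small constant. Then $m\ge2$, $7r/8\le\rho\le r\le h$ and $m^2\le\rho\log p$. Only the first $\rho$ responses are used.

Draw $h$ independent uniform partitions of $\{1,\dots,\rho\}$ into $b$ labeled blocks of size $m$. Let $\mathbf P_i$ project onto the vectors that are constant on the blocks of the $i$th partition, and let $\bar{\mathbf P}=h^{-1}\sum_i\mathbf P_i$.

Reserve the first $\rho$ predictors. From the others, form $hb$ disjoint zones of size $p_0=\lfloor(p-\rho)/(hb)\rfloor$, one for each block of each partition. Choose one predictor uniformly in each zone, and give it coefficient $\mu$ on the responses in its block. The resulting $(p-\rho)\times\rho$ matrix $\mathbf A$ has $h$ nonzero entries per column, and $\mathbf A^\top\mathbf A=\delta^2\bar{\mathbf P}$.

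For any fixed diagonal $\boldsymbol\Lambda$ with entries in $[1,2]$, define

$$
\mathbf C_1=\begin{pmatrix}\delta(\mathbf I-\bar{\mathbf P})^{1/2}\\ \mathbf A\end{pmatrix}\boldsymbol\Lambda,\qquad
\mathbf C_0=\begin{pmatrix}\delta(\mathbf I-E\bar{\mathbf P})^{1/2}\\ \mathbf 0\end{pmatrix}\boldsymbol\Lambda. \tag{8}
$$

The columns of $\mathbf C_1$ are exactly orthogonal and have at most $\rho+h\le k$ nonzero entries. Hence $\mathbf C_1\in\mathcal C(r,k,\ell)$ has rank $\rho$. Its singular values can be any prescribed numbers in $[\delta,2\delta]$, so ties play no role.

By symmetry,

$$
\mathbf I-E\bar{\mathbf P}=\alpha(\mathbf I-\mathbf 1\mathbf 1^\top/\rho),\qquad 1-\alpha=\frac{b-1}{\rho-1}\le\frac1m\le\frac12 .
$$

Thus $\mathbf C_0$ has rank $\rho-1$ and $d_{\min}(\mathbf C_0)\ge\delta/\sqrt2$. It is supported on a $\rho\times\rho$ block, so it also lies in $\mathcal C(r,k,\ell)$.

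Most of each layer of $\mathbf C_1$ lies on the reserved predictors and is plainly visible. These visible parts are linearly dependent, because $(\mathbf I-\bar{\mathbf P})\mathbf 1=\mathbf 0$. The last dimension is carried by $\mathbf A$, whose rows are too weak to be located. The choice of $m$ near $\sqrt r$ reflects the familiar elbow in sparse detection and linear functional estimation (Ingster and Suslina 2003; Collier et al. 2017). We show in the appendix that $\mathbf C_0$ cannot be reliably distinguished from the random $\mathbf C_1$, although $\delta^2\asymp k\sqrt{r\log p}$.

## 5. Discussion

We have quantified how much layer-specific variable selection helps rank reduction. Compared with joint sparsity, it reduces the required squared signal by a factor of about $\sqrt r$. A second factor of about $\sqrt r$ remains, because coefficients that are individually invisible can together supply a whole dimension.

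Several questions are left open. Our lower bound does not cover ranks above the sparsity levels, where exact orthogonality is a much stronger constraint. For $r<L^4$ with many responses, and for designs with $p\gg n$, we have not determined the exact logarithmic factor. The best threshold attainable in polynomial time with many responses is also unknown to us. Finally, Eq. (4) relies on known Gaussian errors and a fixed design. A different device would be needed for the vector autoregressions considered by Chen and Chan (2016).

## Appendix: Proofs

In the upper bounds we rescale so that $\epsilon=1$. "With high probability" means with probability at least $1-(pq)^{-a}$, where $a$ can be any fixed number at the expense of the constants. Unions over polynomially many such events are therefore harmless.

For a bounded set $\mathcal X$, let $w(\mathcal X)=E\sup_{\mathbf x\in\mathcal X}\langle\mathbf N,\mathbf x\rangle$, with $\mathbf N$ standard Gaussian. We write $\mathbf x_S$ for $\mathbf x$ with its entries outside $S$ set to zero, and $\mathbb R^S$ for the vectors supported on $S$. We use three standard facts (see Vershynin 2018, chapters 4, 5 and 7).

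**F1.** An $a\times b$ standard Gaussian matrix has $E\|\mathbf N\|\le\sqrt a+\sqrt b$. The maximum of $M$ functions of $\mathbf N$, each $\lambda$-Lipschitz, exceeds their largest mean by at most $\lambda\sqrt{2\log M}$ in expectation, and by at most $c\lambda\sqrt{\log M+L}$ with high probability.

**F2.** If $\mathcal X$ and $\mathcal Y$ are sets of matrices with the same number of columns and with operator norms at most 2, then
$$
w(\{\mathbf A\mathbf B^\top:\mathbf A\in\mathcal X,\ \mathbf B\in\mathcal Y\})\le3\{w(\mathcal X)+w(\mathcal Y)\}.
$$
This Chevet-type bound follows from the Sudakov–Fernique inequality, since $\|\mathbf A\mathbf B^\top-\mathbf A'\mathbf B'^\top\|_F^2\le8\|\mathbf A-\mathbf A'\|_F^2+8\|\mathbf B-\mathbf B'\|_F^2$.

**F3.** For $\mathbf z\sim N(\boldsymbol\theta,\mathbf I_a)$ and an $a\times b$ standard Gaussian $\mathbf N$, with high probability,
$$
\big|\|\mathbf z\|^2-a-\|\boldsymbol\theta\|^2\big|\le\tfrac12\|\boldsymbol\theta\|^2+c(\sqrt{aL}+L),\qquad
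\|\mathbf N^\top\mathbf N-a\mathbf I\|\lesssim\sqrt{a(b+L)}+b+L.
$$

**Proof of Lemma 3.2.1.** Write $\tilde{\mathbf C}=\sum_j\tilde d_j\tilde{\mathbf u}_j\tilde{\mathbf v}_j^\top$ as in Eq. (3), and let $\boldsymbol\Delta=\tilde{\mathbf C}-\mathbf C$. Complete the $\tilde{\mathbf v}_j$ to an orthonormal basis. The image under $\boldsymbol\Delta$ of each basis vector has the form in C1. Hence $\|\bar{\mathbf X}\boldsymbol\Delta\|_F\asymp\|\boldsymbol\Delta\|_F$.

Let $\mathbf P$ and $\mathbf Q$ project onto the column space $\mathcal U$ and the row space $\mathcal V$ of $\mathbf C$. Then

$$
\boldsymbol\Delta=\sum_j\{\tilde d_j(\mathbf I-\mathbf P)\tilde{\mathbf u}_j\}\tilde{\mathbf v}_j^\top+\sum_j(\mathbf P\tilde{\mathbf u}_j)\{\tilde d_j(\mathbf I-\mathbf Q)\tilde{\mathbf v}_j\}^\top+\mathbf P\boldsymbol\Delta\mathbf Q .
$$

The squared norms of the vectors in braces sum to $\|(\mathbf I-\mathbf P)\boldsymbol\Delta\|_F^2$ and $\|\boldsymbol\Delta(\mathbf I-\mathbf Q)\|_F^2$, respectively. Taking an SVD of the last term, we obtain $\boldsymbol\Delta=\sum_{i\le3r}\mathbf x_i\mathbf y_i^\top$ with

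$$
\sum_i\|\mathbf x_i\|\|\mathbf y_i\|\le3\sqrt r\,\|\boldsymbol\Delta\|_F .
$$

Each $\mathbf x_i$ lies in some $\mathcal U+\mathbb R^S$ with $|S|=k$, and each $\mathbf y_i$ in some $\mathcal V+\mathbb R^{S'}$ with $|S'|=\ell$.

By F1, with high probability the bilinear form $\mathbf Z_1$ has norm $\lesssim\sqrt H$ on all pairs of spaces $\bar{\mathbf X}(\mathcal U+\mathbb R^S)$ and $\mathcal V+\mathbb R^{S'}$. By C1, it follows that $\langle\mathbf Z_1,\bar{\mathbf X}\boldsymbol\Delta\rangle\lesssim\sqrt{rH}\|\boldsymbol\Delta\|_F$. The inequality $\|\bar{\mathbf X}\boldsymbol\Delta\|_F^2\le2\langle\mathbf Z_1,\bar{\mathbf X}\boldsymbol\Delta\rangle+1$ gives the result. ∎

**Proof of Theorem 3.2.1.** Condition on $\mathbf Y_1$. By Lemma 3.2.1 we may assume $\mathbf C\in\mathcal K$, which gives the Frobenius bound. Let $\tilde{\mathbf P}$ project onto the column space of $\bar{\mathbf X}\tilde{\mathbf C}$, and $\tilde{\mathbf Q}$ onto the row space of $\tilde{\mathbf C}$.

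For $\mathbf C'=\sum_jd_j'\mathbf u_j'\mathbf v_j'^\top\in\mathcal K$, put

$$
\mathbf t_j=d_j'(\mathbf I-\tilde{\mathbf P})\bar{\mathbf X}\mathbf u_j',\qquad \mathbf t_j'=d_j'(\mathbf I-\tilde{\mathbf Q})\mathbf v_j' .
$$

Orthonormality of the singular vectors and the definition of $\mathcal K$ give

$$
\sum_j\|\mathbf t_j\|^2=\|(\mathbf I-\tilde{\mathbf P})\bar{\mathbf X}\mathbf C'\|_F^2\lesssim rH,\qquad
\sum_j\|\mathbf t_j'\|^2=\|\mathbf C'(\mathbf I-\tilde{\mathbf Q})\|_F^2\lesssim rH .
$$

Fix $g\le2r$ with $\mathcal T_g$ nonempty, and let $\mathbf N$ and $\mathbf N'$ be standard Gaussian of sizes $n\times g$ and $q\times g$. Then

$$
\|\mathbf N^\top(\mathbf I-\tilde{\mathbf P})\bar{\mathbf X}\mathbf C'\|_F^2=\sum_j\|\mathbf N^\top\mathbf t_j\|^2,\qquad
\|\bar{\mathbf X}\mathbf C'(\mathbf I-\tilde{\mathbf Q})\mathbf N'\|_F^2\le\kappa\sum_j\|\mathbf N'^\top\mathbf t_j'\|^2 .
$$

Each $\mathbf t_j$ lies in one of $\binom pk$ fixed spaces of dimension at most $k$. Each $\mathbf t_j'$ lies in one of $\binom q\ell$ fixed spaces of dimension at most $\ell$. By F1, the largest norm of $\mathbf N^\top$ or $\mathbf N'^\top$ on these spaces has expectation $\lesssim\sqrt H$. Therefore

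$$
E\sup_{\mathbf C'\in\mathcal K}\|\mathbf N^\top(\mathbf I-\tilde{\mathbf P})\bar{\mathbf X}\mathbf C'\|_F+E\sup_{\mathbf C'\in\mathcal K}\|\bar{\mathbf X}\mathbf C'(\mathbf I-\tilde{\mathbf Q})\mathbf N'\|_F\lesssim H\sqrt r. \tag{9}
$$

Let $\mathbf A\mathbf B^\top\in\mathcal T_g$ arise from $\boldsymbol\Delta$, and let $\mathbf S$ be the diagonal matrix of the $g$ leading singular values. Then $\mathbf A=\boldsymbol\Delta\mathbf B\mathbf S^{-1}$ and $\|\mathbf B\mathbf S^{-1}\|_F\le\sqrt g/\eta_g$. Hence

$$
\langle\mathbf N,\mathbf A\rangle\le\sqrt g\,\|\tilde{\mathbf P}\mathbf N\|_F+\frac{\sqrt g}{\eta_g}\|\mathbf N^\top(\mathbf I-\tilde{\mathbf P})\boldsymbol\Delta\|_F .
$$

The identity $\mathbf B=\boldsymbol\Delta^\top\mathbf A\mathbf S^{-1}$ gives the corresponding bound for $\langle\mathbf N',\mathbf B\rangle$. By Eq. (9) and F2,

$$
w(\mathcal T_g)\lesssim g\sqrt r+H\sqrt{rg}/\eta_g=g\sqrt r+g\eta_g/c_2^2 ,
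$$

with a constant not depending on $c_2$.

The set $\mathcal T_g$ is symmetric, and its members have Frobenius norm $\sqrt g$. By F1, with high probability $\sup_{\mathcal T_g}|\langle\mathbf Z_2,\mathbf T\rangle|\le w(\mathcal T_g)+c\sqrt{gL}$ for all $g$. Since $\sqrt r+\sqrt L\lesssim\sqrt H\lesssim\eta_g/c_2$, this is at most $g\eta_g/3$ for large $c_2$.

Thus $\mathbf C$ satisfies Eq. (5), and so does $\hat{\mathbf C}$. Suppose that $\boldsymbol\Delta=\bar{\mathbf X}(\hat{\mathbf C}-\mathbf C)$ had $s_g(\boldsymbol\Delta)\ge\eta_g$. Its leading singular vectors would give $\mathbf T\in\mathcal T_g$ with $g\eta_g\le\langle\boldsymbol\Delta,\mathbf T\rangle\le2g\eta_g/3$, a contradiction. For $g>2r$, the left side of Eq. (6) is zero. ∎

**Proof of Theorem 3.2.2.** The projections in step 3 are independent of $\mathbf Z_3$ and have rank at most $r$. By F1, with high probability $\|\hat{\mathbf P}\mathbf Z_3\hat{\mathbf Q}\|\le c_3\sqrt{r+L}$ for all triples. Since $\hat{\mathbf P}\bar{\mathbf X}\mathbf C\hat{\mathbf Q}$ has rank at most $r^*$, no count exceeds $r^*$. This proves (a).

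For (b), assume $r^*\ge1$ and take the triple $(r^*,k,\ell)$. With $\boldsymbol\Delta=\bar{\mathbf X}(\mathbf C-\hat{\mathbf C})$,

$$
\bar{\mathbf X}\mathbf C-\hat{\mathbf P}\bar{\mathbf X}\mathbf C\hat{\mathbf Q}=\boldsymbol\Delta-\hat{\mathbf P}\boldsymbol\Delta\hat{\mathbf Q}.
$$

By the preceding proof and Weyl's inequality, the $(2g-1)$th singular value of this matrix is at most $2\eta_g$. Whenever $r^*-2g+2\ge1$, condition C1 therefore gives

$$
s_{r^*-2g+2}(\hat{\mathbf P}\mathbf Y_3\hat{\mathbf Q})\ge\kappa^{-1/2}d_{\min}-2\eta_g-c_3\sqrt{r^*+L}.
$$

This exceeds the counting threshold when $d_{\min}$ is a large enough multiple of $\eta_g$. That holds for $g=\lceil cr^*H^2/d_{\min}^4\rceil$ with $c$ large. Hence

$$
r^*-\hat r\le2(g-1)\le2cr^*H^2/d_{\min}^4.
$$

If $r^*-2g+2<1$, this bound is trivial. ∎

**Proof of Theorem 3.2.3.** We first treat the model $\mathbf C+\mathbf Z$ with unit noise, under C3. We find a fixed matrix $\mathbf C_0$ and a random matrix $\mathbf C_1$ of larger rank whose data distributions are within $1/4$ in total variation. Every rank estimator then errs with probability at least $3/8$ at one of these matrices. Since $\|\mathbf C_1-\mathbf C_0\|\ge d_{\min}(\mathbf C_1)$, the operator norm bound follows too.

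We use the second moment identity (Ingster and Suslina 2003). For a random shift $\mathbf M$ and an independent copy $\mathbf M'$, the $\chi^2$ divergence of $\mathbf M+\mathbf Z$ from $\mathbf Z$ is $E\exp\langle\mathbf M,\mathbf M'\rangle-1$. Total variation is at most half the square root of this divergence. We also use

$$
(p^x-1)p^{-1/3}\lesssim x\qquad(0\le x\le1/6). \tag{10}
$$

Constants in this proof do not depend on $\mu$.

If $r<16\log p$, take $\mathbf C_0=\mathbf 0$. Let $\mathbf C_1$ have one nonzero column, with an entry $\mu\sqrt{\log p}$ at a uniform position in each of $k$ disjoint zones of size $\lfloor p/k\rfloor$. By Eq. (10), the second moment is

$$
\{1+(p^{\mu^2}-1)/\lfloor p/k\rfloor\}^k\le e^{c\mu^2}.
$$

As $d_{\min}^2(\mathbf C_1)=\mu^2k\log p$, a small $\mu$ settles this case. From now on let $r\ge16\log p$, and use the matrices in Eq. (8).

*Step 1: linearizing the reserved block.* Put $\mathbf D_i=\mathbf P_i-E\mathbf P_i$ and $\mathbf G=h^{-1}\sum_i\mathbf D_i$. Each $\mathbf D_i$ is symmetric, with zero diagonal and zero row sums. Moreover,

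$$
\|\mathbf D_i\|\le1,\qquad E\mathbf D_i^2=\alpha(1-\alpha)(\mathbf I-\mathbf 1\mathbf 1^\top/\rho)\preceq\mathbf I/m .
$$

All rows of $\mathbf D_i$ have the same nonrandom norm, which is therefore at most $m^{-1/2}$.

For $x\le\alpha$, we have $|\sqrt{\alpha-x}-\sqrt\alpha+x/(2\sqrt\alpha)|\le x^2/(2\alpha^{3/2})$. Applying this on $\mathbf 1^\perp$ gives

$$
\|\mathbf C_1-\mathbf C_0-\mathbf M\|_F^2\lesssim\delta^2\operatorname{tr}\mathbf G^4,\qquad
\mathbf M=\begin{pmatrix}-\delta\mathbf G/(2\sqrt\alpha)\\ \mathbf A\end{pmatrix}\boldsymbol\Lambda .
$$

Expand $\mathbf G^4$, and use independence and $\operatorname{tr}(\mathbf D_1\mathbf D_2\mathbf D_1\mathbf D_2)\le\operatorname{tr}(\mathbf D_1^2\mathbf D_2^2)$. This yields

$$
\delta^2E\operatorname{tr}\mathbf G^4\le\mu^2mh\left(\frac{\rho}{mh^3}+\frac{3\rho}{m^2h^2}\right)\le4\mu^2 .
$$

Replacing $\mathbf C_1$ by $\mathbf C_0+\mathbf M$ thus changes the data distribution by at most $c\mu$ in total variation.

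Let $\mathcal E$ be the event

$$
\|\mathbf G\|_F^2\le\frac{c\rho}{mh},\qquad\max_j\|\mathbf G\mathbf e_j\|^2\le\frac{c\log k}{mh}, \tag{11}
$$

where $\mathbf e_j$ is the $j$th coordinate vector. For large $c$, we have $P(\mathcal E)\ge0.99$. The first bound follows from Markov's inequality. For the second, the bounded differences inequality gives $P\{\|\mathbf G\mathbf e_j\|>(1+t)/\sqrt{mh}\}\le e^{-t^2/2}$, and there are at most $k$ indices $j$.

With primes denoting an independent copy,

$$
2\langle\mathbf M,\mathbf M'\rangle\le8\langle\mathbf A,\mathbf A'\rangle+\sum_{i=1}^h\xi_i,\qquad
\xi_i=\frac{\mu^2m}{2\alpha}\langle\mathbf D_i,\mathbf G''\rangle, \tag{12}
$$

where $\mathbf G''=(\mathbf G'\boldsymbol\Lambda^2+\boldsymbol\Lambda^2\mathbf G')/2$. Entrywise, $|\mathbf G''|\le4|\mathbf G'|$.

*Step 2: the hidden predictors.* Condition on the primed partitions and on both sets of predictor positions. Suppose that the positions coincide in exactly $t$ of the zones belonging to one partition. That partition contributes $\mu^2O$ to $\langle\mathbf A,\mathbf A'\rangle$. Here $O$ counts how many of the $mt$ indices in the corresponding primed blocks receive the same label in the unprimed partition.

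Any $u$ given indices receive prescribed labels with probability at most

$$
\frac{m^u}{\rho(\rho-1)\cdots(\rho-u+1)}\le(em/\rho)^u .
$$

Expanding the product over the $mt$ indicators, and using $m^2\le\rho\log p$, we get

$$
Ee^{8\mu^2O}\le\{1+(e^{8\mu^2}-1)em/\rho\}^{mt}\le p^{c\mu^2t}.
$$

The partitions are independent, and positions coincide independently with probability $1/p_0$. By C3, $hb\le p^{1/3}$ and $p_0\ge p^{2/3}$. For small $\mu$, Eq. (10) gives

$$
E\exp(8\langle\mathbf A,\mathbf A'\rangle)\le\{1+(p^{c\mu^2}-1)/p_0\}^{hb}\le e^{c\mu^2}. \tag{13}
$$

*Step 3: the reserved predictors.* Fix $\mathbf G'$ satisfying Eq. (11). The $\xi_i$ are then independent with mean zero.

The symmetric $\rho\times\rho$ matrices with zero diagonal and zero row sums form the irreducible representation $(\rho-2,2)$ of the symmetric group, of dimension $\rho(\rho-3)/2$ (Diaconis 1988). The law of $\mathbf D_i$ is permutation invariant. By Schur's lemma, its covariance is a multiple of the identity on this space. Consequently,

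$$
E\xi_i^2\lesssim\mu^4m^2\,\frac{\|\mathbf D_i\|_F^2\,\|\mathbf G'\|_F^2}{\rho^2}\lesssim\frac{\mu^4}{h}.
$$

Generate a partition by a uniform permutation. A transposition changes $m\mathbf P_i$ in only two rows and two columns, each in at most $2m$ entries and by $\pm1$. By Eq. (11), it changes $\xi_i$ by at most $\gamma=c\mu^2\sqrt{(\log k)/h}$. The bounded differences inequality for permutations (McDiarmid 1989) and C3 give

$$
P(|\xi_i|>t)\le2\exp\{-t^2/(2\rho\gamma^2)\}\le2\exp\{-t^2(\log k)/(c\mu^4)\}.
$$

For small $\mu$, integration gives $E(e^{|\xi_i|};|\xi_i|>1)\lesssim\mu^4/k$. Since $e^x\le1+x+x^2+e^{|x|}1_{\{|x|>1\}}$,

$$
E\exp\Big(\sum_i\xi_i\Big)\le(1+c\mu^4/h)^h\le e^{c\mu^4}. \tag{14}
$$

*Step 4: conclusion.* By Eqs. (12)–(14) and the Cauchy–Schwarz inequality, the shift $\mathbf M$ conditioned on $\mathcal E$ has second moment at most $e^{c\mu^2}/0.99^2$. The total variation between the original distributions is therefore at most

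$$
c\mu+0.01+\tfrac12(e^{c\mu^2}/0.99^2-1)^{1/2}.
$$

This is below $1/4$ for small $\mu$. Finally, $\delta^2\asymp\mu^2k\sqrt{r\log p}\gtrsim\mu^2k\log p$.

*Step 5: regression designs.* If $\|\bar{\mathbf X}\|^2\le\kappa$, the data $\mathbf Y/\sqrt n$ can be simulated from $\mathbf C+\sigma(\kappa n)^{-1/2}\mathbf Z$ by multiplying by $\bar{\mathbf X}$ and adding independent noise. The lower bound thus transfers by rescaling.

Under the second design condition, rescale so that $\sigma^2/n=1$. The remainder in step 1 involves only $\rho$ columns of $\bar{\mathbf X}$, which form a matrix of squared norm at most 2. The second moment now involves $\langle\bar{\mathbf X}\mathbf M,\bar{\mathbf X}\mathbf M'\rangle$. In both constructions the shift has $k$-sparse columns and squared Frobenius norm $\lesssim\mu^2rk\log p$, after conditioning on $\mathcal E$ where relevant. Hence

$$
|\langle\bar{\mathbf X}\mathbf M,\bar{\mathbf X}\mathbf M'\rangle-\langle\mathbf M,\mathbf M'\rangle|\le\frac{k\|\mathbf M\|_F\|\mathbf M'\|_F}{rk^2\log p}\lesssim\mu^2,
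$$

and the same conclusion holds.

For (b), transpose the constructions. They then involve at most $r$ fixed predictors, and the simulation argument applies to those columns of $\bar{\mathbf X}$. ∎

The proof of Theorem 3.2.4 needs a lemma. It shows that deleting $k$ freely chosen entries from vectors in a fixed subspace does not incur the usual cost $k\log p$.

**Lemma A.1.** *Let $\mathcal U\subset\mathbb R^p$ be a subspace of dimension at most $r$. Call $\mathbf f$ trimmed if $\mathbf f=\mathbf u_{S^c}$ for some $\mathbf u\in\mathcal U$ and $|S|\le k$. The trimmed vectors of norm at most one have width $\lesssim\sqrt{k+r\log p}$.*

**Proof.** The claim is trivial if $p\le2k$. Otherwise let $J$ index the $2k$ largest $|u_i|$, with ties broken by index. The set $J$ is determined by the signs of the linear forms $u_i\pm u_j$ on $\mathcal U$. Since $M$ linear forms in dimension $r$ have at most $(cM)^r$ sign patterns, there are at most $p^{cr}$ possible sets $J$.

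Put $\mathbf z=\mathbf u_{J^c}$. Then $\|\mathbf z\|\le\|\mathbf f\|\le1$. Also $\|\mathbf z\|_\infty\le k^{-1/2}$, because at least $k$ of the entries indexed by $J$ survive in $\mathbf f$. We have

$$
\mathbf f=(\mathbf f_J+\mathbf z)-\mathbf z_S .
$$

The first term has norm at most 2 and lies in $\mathcal U+\mathbb R^J$. By F1, it contributes width $\lesssim\sqrt{k+r\log p}$.

For the second term, $|\langle\mathbf N,\mathbf z_S\rangle|\le\sqrt k\,\|\mathbf N\circ\mathbf z\|$, where $\circ$ is the entrywise product. For each $J$, equip $\{\mathbf u_{J^c}:\mathbf u\in\mathcal U\}$ with the norm $\max(\|\mathbf z\|,\sqrt k\|\mathbf z\|_\infty)$. Its unit ball has a $1/2$-net of size at most $5^r$. The supremum of the seminorm $\|\mathbf N\circ\mathbf z\|$ over the ball is at most twice its maximum over the net.

For fixed $\mathbf z$, this seminorm has mean at most one and is $k^{-1/2}$-Lipschitz in $\mathbf N$. By F1, its expected supremum over all $J$ and $\mathbf z$ is $\lesssim1+\sqrt{r(\log p)/k}$. Multiplying by $\sqrt k$ completes the proof. ∎

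**Proof of Theorem 3.2.4.** Work in model (7), and put $K=\max(k,\ell)$ and $\eta^2=K\sqrt{rL}$. Apply steps 1 and 2 of section 3.1, with identity design, to obtain $\hat{\mathbf C}$. Since $H\lesssim KL$, Theorem 3.2.1 shows that with high probability $\boldsymbol\Delta_0=\mathbf C-\hat{\mathbf C}$ satisfies

$$
\|\boldsymbol\Delta_0\|_F^2\lesssim rKL,\qquad\|\boldsymbol\Delta_0\|_{S_4}^4\lesssim rK^2L^2\log r. \tag{15}
$$

Let $\hat{\mathbf P}$ and $\hat{\mathbf Q}$ project onto the column space $\mathcal U$ and the row space of $\hat{\mathbf C}$.

*Step 1: screening the residual.* Let $I$ contain the rows of $(\mathbf Y_3-\hat{\mathbf C})\hat{\mathbf Q}$ whose squared norm exceeds $\operatorname{rank}(\hat{\mathbf Q})$ by a large multiple of $\sqrt{rL}$. By F3 and $L\le r$, with high probability each row of $\boldsymbol\Delta_0\hat{\mathbf Q}$ in $I$ has squared norm $\gtrsim\sqrt{rL}$. Hence $|I|\lesssim rKL/\sqrt{rL}=\eta^2$.

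Define a set $I'$ of columns in the same way from $\hat{\mathbf P}(\mathbf Y_3-\hat{\mathbf C})$. On the same events,

$$
\max_{i\notin I}\|\mathbf e_i^\top\boldsymbol\Delta_0\hat{\mathbf Q}\|^2\lesssim\sqrt{rL},\qquad
\max_{i\notin I'}\|\hat{\mathbf P}\boldsymbol\Delta_0\mathbf e_i\|^2\lesssim\sqrt{rL}. \tag{16}
$$

Condition on $\mathbf Y_1,\mathbf Y_2,\mathbf Y_3$, and assume these events. Let $\mathcal K'$ contain all $\mathbf C'\in\mathcal C(r,k,\ell)$ for which $\boldsymbol\Delta_0=\mathbf C'-\hat{\mathbf C}$ satisfies Eqs. (15) and (16) with the same constants. Then $\mathbf C\in\mathcal K'$. The space $\mathcal W=\mathcal U+\mathbb R^I$ has dimension $\lesssim\eta^2$.

*Step 2: the range of a candidate.* We claim that there is a set $\mathcal A$, closed under multiplication by scalars in $[-1,1]$, such that

$$
w(\mathcal A)\lesssim\eta^2,\qquad\operatorname{dist}(\mathbf C'\mathbf y,\ \mathcal W+\mathcal A)\lesssim\eta\quad\text{for all }\mathbf C'\in\mathcal K',\ \|\mathbf y\|\le1. \tag{17}
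$$

Write $\mathbf C'=\sum_jd_j\mathbf u_j\mathbf v_j^\top$ as in Eq. (3). Let $S_j$ be the support of $\mathbf u_j$, and put $y_j=\mathbf v_j^\top\mathbf y$. The layers with $d_j\le\eta$ contribute a vector of norm at most $\eta$ to $\mathbf C'\mathbf y$. All sums below run over the remaining layers. Put

$$
\mathbf a_j=(\boldsymbol\Delta_0\hat{\mathbf Q}\mathbf v_j)_{S_j},\qquad
\mathbf b_j=\{\boldsymbol\Delta_0(\mathbf I-\hat{\mathbf Q})\mathbf v_j\}_{S_j},\qquad
\mathbf f_j=(\hat{\mathbf C}\mathbf v_j)_{S_j^c}.
$$

Since $d_j\mathbf u_j=\hat{\mathbf C}\mathbf v_j+\boldsymbol\Delta_0\mathbf v_j$ vanishes outside $S_j$,

$$
d_j\mathbf u_j=\hat{\mathbf C}\mathbf v_j+\mathbf a_j+\mathbf b_j-\mathbf f_j,\qquad
\sum_j\|\mathbf f_j\|^2\le\|\boldsymbol\Delta_0\|_F^2\lesssim rKL. \tag{18}
$$

The term $\hat{\mathbf C}\mathbf v_j$ lies in $\mathcal W$. For $i\notin I$, the Cauchy–Schwarz inequality and Eq. (16) give

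$$
\Big(\sum_jy_j\mathbf a_j\Big)_i^2\le\|\mathbf e_i^\top\boldsymbol\Delta_0\hat{\mathbf Q}\|^2\sum_{j:\,i\in S_j}y_j^2\lesssim\sqrt{rL}\sum_{j:\,i\in S_j}y_j^2. \tag{19}
$$

Summing over $i$, the squared distance of $\sum_jy_j\mathbf a_j$ from $\mathbb R^I$ is $\lesssim k\sqrt{rL}\le\eta^2$.

Next, $(\mathbf I-\hat{\mathbf Q})\mathbf v_j=(\mathbf I-\hat{\mathbf Q})\boldsymbol\Delta_0^\top\mathbf u_j/d_j$. Using $d_j>\eta$, Eq. (15) and $r\ge L^4$, we get

$$
\sum_j\|\mathbf b_j\|^2\le\frac{\|\boldsymbol\Delta_0(\mathbf I-\hat{\mathbf Q})\boldsymbol\Delta_0^\top\|_F^2}{\eta^2}\le\frac{\|\boldsymbol\Delta_0\|_{S_4}^4}{\eta^2}\lesssim K\sqrt r\,L^{3/2}\log r\lesssim Kr. \tag{20}
$$

Define $\mathcal A$ as the set of all sums $\sum_{j\le r}y_j(\mathbf b_j-\mathbf f_j)$ such that $\sum_jy_j^2\le1$, the $\mathbf b_j$ are $k$-sparse and obey the final bound in Eq. (20), and the $\mathbf f_j$ are trimmed vectors of $\mathcal U$ obeying the final bound in Eq. (18). The $k$-sparse unit vectors have width $\lesssim\sqrt{kL}$. By the Cauchy–Schwarz inequality, Lemma A.1 and $rL\le K$,

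$$
w(\mathcal A)\lesssim\sqrt{Kr}\sqrt{kL}+\sqrt{rKL}\sqrt{k+rL}\lesssim\eta^2 .
$$

This proves Eq. (17).

*Step 3: the final comparison.* Define the symmetric set

$$
\mathcal X=\{\mathbf x\in\mathcal W+\eta^{-1}(\mathcal A-\mathcal A):\ \|\mathbf x\|\le2\}.
$$

Split $\mathbf x$ along $\mathcal W$ and $\mathcal W^\perp$. Orthogonal projection does not increase width, so

$$
w(\mathcal X)\le2\sqrt{\dim\mathcal W}+2w(\mathcal A)/\eta\lesssim\eta .
$$

The transposed construction gives $\mathcal Y\subset\mathbb R^q$ with $w(\mathcal Y)\lesssim\eta$.

Define the seminorm $\phi(\mathbf M)=\sup_{\mathbf x\in\mathcal X,\mathbf y\in\mathcal Y}|\mathbf x^\top\mathbf M\mathbf y|$. By F1 and F2, $\phi(\mathbf Z_4)\lesssim\eta$ with high probability. Let $\check{\mathbf C}$ minimize $\phi(\mathbf Y_4-\mathbf C')$ over $\mathcal K'$ to within $\eta$, taking $\check{\mathbf C}=\mathbf 0$ if $\mathcal K'$ is empty. Then $\boldsymbol\Delta=\check{\mathbf C}-\mathbf C$ has $\phi(\boldsymbol\Delta)\lesssim\eta$.

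Suppose that $\|\boldsymbol\Delta\|$ exceeds a large multiple of $\eta$, and let $(\mathbf a,\mathbf b)$ be a leading pair of singular vectors. Since $\mathbf a=\boldsymbol\Delta\mathbf b/\|\boldsymbol\Delta\|$, Eq. (17) puts $\mathbf a$ within $1/8$ of $\mathcal X$. Likewise $\mathbf b$ is within $1/8$ of $\mathcal Y$. Hence $\phi(\boldsymbol\Delta)\ge\|\boldsymbol\Delta\|/2$. In either case, $\|\boldsymbol\Delta\|\lesssim\eta$. ∎

**Proof of Corollary 3.2.1.** The assumptions imply C3 and C4, so Theorem 3.2.3 gives the lower bounds in (a). Theorem 3.2.4 gives the upper bound in operator norm. Counting the singular values of $\check{\mathbf C}$ above its error bound gives the upper bound for $\delta_*$.

The upper bounds in (b) follow by summing powers of Eq. (6) over $g\le2r$ and using C2. For $t>4$, the lower bound follows from (a).

For $2\le t<4$, assume $k\ge\ell$, and transpose the construction otherwise. Form $rk$ disjoint zones of $\lfloor p/(rk)\rfloor$ predictors, and assign $k$ zones to each of $r$ responses. Place one entry $\mu\sigma\sqrt{(\log p)/n}$ in each zone. The columns have disjoint supports, so these matrices lie in $\mathcal C(r,k,\ell)$.

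The Gilbert–Varshamov bound gives $\exp(crk\log p)$ such matrices, any two of which differ in at least a quarter of the zones. Their Kullback–Leibler divergences are $\lesssim\mu^2rk\log p$. Their differences have rank at most $r$, so $\|\cdot\|_{S_t}^2\ge r^{2/t-1}\|\cdot\|_F^2$ on them. Fano's inequality (Tsybakov 2009, chapter 2) with small $\mu$ gives the claim. ∎

**Proof of Proposition 3.3.1.** Put $\theta=\sqrt{qL}+L$. By F3, with high probability $I$ contains no zero row of $\mathbf C$, and every row outside $I$ has squared norm $\lesssim\theta$. In particular $|I|\le qk\le k^2$, so $\tau\lesssim k\theta$.

The argument of Eq. (19), applied to $\sum_jy_jd_j\mathbf u_j$, shows that the rows outside $I$ form a matrix of squared operator norm $\lesssim k\theta$. The retained submatrix $\mathbf C_I$ therefore has rank $r^*$ and $s_{r^*}(\mathbf C_I)\ge d_{\min}/2$.

Write $\mathbf R=\mathbf C_I+\mathbf N$, and let $\mathbf P$ project onto the column space of $\mathbf C_I$. Conditionally on $I$, facts F1 and F3 give, with high probability,

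$$
\big\|\mathbf N^\top\mathbf N-|I|\,\mathbf I\big\|\le\tau,\qquad\|\mathbf P\mathbf N\|^2\lesssim q+L .
$$

For unit $\mathbf v$ in the null space of $\mathbf C_I$, we have $\|\mathbf R\mathbf v\|^2\le|I|+\tau$. For unit $\mathbf v$ in its row space,

$$
\|\mathbf R\mathbf v\|^2\ge\tfrac12\|\mathbf C_I\mathbf v\|^2-2\|\mathbf P\mathbf N\|^2+|I|-\tau>|I|+\tau,
$$

by the assumption on $d_{\min}$. By the Courant–Fischer theorem, exactly $r^*$ eigenvalues exceed $|I|+\tau$. ∎
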